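# Integral Action and the Second Smallest Singular Value of the Rosenbrock Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral action regulates the output of every nonlinear process that is $C^1$-close to a suitable model. We ask how far the derivatives of the process may be from those of the model, and whether the usual non-resonance condition is needed. We consider finite-dimensional, time-invariant, strictly proper, locally Lipschitz controllers that asymptotically stabilize the origin of the model. No such controller tolerates derivative errors larger than the *second* smallest singular value of the Rosenbrock matrix at zero frequency. This bound is sharp when it does not exceed the $H_\infty$ stabilization margin and the model is either non-resonant, or analytic and satisfies a Brockett-type condition. In particular, an analytic model with stabilizable and detectable linearization can be robustly regulated if and only if the Brockett-type condition holds and the Rosenbrock matrix loses at most one rank. The obstruction is topological and takes values in $\mathbb Z/2$.

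**Index Terms.** Robust regulation, integral action, non-resonance condition, output feedback, topological obstruction, uncertain nonlinear system.

## I. Introduction

A regulator is designed on a model and applied to a process that differs from it. One would like to know how large the difference can be before exact regulation of the output becomes impossible.

Recall first the linear case
$$\dot x=Ax+Bu,\qquad y=(y_r,y_e)=Cx,\qquad y_r=C_rx,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $y_r\in\mathbb R^r$. In the linear theory [2], robust regulation of $y_r$ with internal stability is equivalent to three conditions:

(a) $(A,C)$ is detectable;

(b) $(A,B)$ is stabilizable;

(c) the Rosenbrock matrix $R=\begin{pmatrix}A&B\\ C_r&0\end{pmatrix}$ has rank $n+r$ (non-resonance).

Astolfi and Praly [1] showed that (c), with nonlinear counterparts of (a) and (b), is sufficient for nonlinear models. They give two robustness results. If the *values* of the process are close to those of the model, the closed loop has equilibria, and $y_r=0$ at each of them [1, Prop. 2]. If the *derivatives* are close too, one exponentially stable equilibrium attracts the solutions [1, Prop. 3].

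Our question lies between these two statements. With the values kept close, what is the largest error on the derivatives for which some controller still gives $y_r\to0$?

Let $\sigma_1\le\sigma_2$ be the two smallest singular values of $R$. Linear theory suggests that the limit is $\sigma_1$, the distance to resonance. Indeed integral control does not survive a sign change of the determinant of the static gain [3], and singular set points are regarded as beyond the reach of practical regulation [4]. Nonlinear low-gain designs accordingly rely on monotonicity or contraction of the steady-state map [5], [6]. See also [7] for structurally stable regulation with step inputs.

We show that $\sigma_1$ limits the existence of a single attracting equilibrium, whereas the limit that $R$ puts on regulation is $\sigma_2$. In the setting stated in the abstract, one resonance is therefore allowed, and two are not.

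The closest impossibility result is due to Bin, Astolfi and Marconi [8]. They exhibit plants driven by a harmonic exosystem for which no smooth finite-dimensional regulator is robust to $C^0$-small perturbations. Unlike theirs, our result assumes an asymptotically stable nominal equilibrium. On the other hand, it needs no exosystem, holds for every model and is quantitative. When $\sigma_2=0$, it applies to $C^1$-small perturbations.

Several ingredients come from elsewhere. The design combines low-gain integral action [5], [6], sequential loop closing as in [4], a forwarding-type Lyapunov function [9], and a cone argument from dominance theory [10]. The obstruction uses the homotopy of Krasnosel'skiĭ and Zabreĭko [11]. Kvalheim [12] observed that this homotopy works with parameters and can detect an unstable member in a family of vector fields. We also use a dimension count in the manner of Aeyels [13]. The main new steps are a choice of integrator directions that reaches $\sigma_2$, and a twist of the model that no controller in our class can undo.

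Section II states the results. Section III gives the design, and Section IV constructs the adverse process. Section V contains the proofs of the propositions, and Section VI an example.

### Notations

Norms are Euclidean, and matrix norms are induced. $\mathbb B_\rho$ and $\mathbb S_\rho$ are the closed ball and the sphere of radius $\rho$ centered at the origin. A map vanishing at the origin is *open at the origin* if it sends each neighborhood of the origin onto a neighborhood of the origin.

## II. Robust Regulation without Non-Resonance

### A. Problem Statement and Assumptions

As in [1], the model and the process are
$$\dot x=f(x)+g(x)u,\qquad y=h(x)=(h_r(x),h_e(x)),\tag{1}$$
$$\dot x=\xi(x,u),\qquad y=\zeta(x,u)=(\zeta_r(x,u),\zeta_e(x,u)).\tag{2}$$
All functions are $C^1$, $f(0)=0$, $h(0)=0$, $n\geq1$ and $1\le r\le m$. We write $w=(x,u)$ and
$$P_m=(f+gu,h),\qquad P=(\xi,\zeta),\qquad E_m=(f+gu,h_r),\qquad E=(\xi,\zeta_r).$$
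Let $(A,B,C)$ be the linearization of (1) at the origin, so that $R=DE_m(0)$. Let $\sigma_1\le\dots\le\sigma_{n+r}$ be the square roots of the eigenvalues of $RR^\top$.

We denote by $\mathcal P(\varepsilon,\delta)$ the set of processes satisfying
$$|P(w)-P_m(w)|\le\varepsilon,\qquad |DP(w)-DP_m(w)|\le\delta\qquad\forall w .$$

A *controller* is a system of any finite dimension
$$\dot\eta=F(\eta,y),\qquad u=K(\eta),\tag{3}$$
with $F$ and $K$ locally Lipschitz and zero at the origin. The closed-loop state is $\mathcal X=(x,\eta)\in\mathbb R^N$. The closed-loop vector field is $\varphi_P$ for the process and $\varphi_m$ for the model.

**Definition 1.** A controller is a *regulator with slope $\delta\ge0$* if:

R1) the origin is asymptotically stable for $\varphi_m$;

R2) there are $\varepsilon>0$ and a neighborhood $\mathcal N$ of the origin such that, for every $P\in\mathcal P(\varepsilon,\delta)$, each solution of $\varphi_P$ starting in $\mathcal N$ is defined on $[0,\infty)$ and satisfies $y_r(t)\to0$.

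The *regulation margin* $\delta^*$ is the supremum of the slopes of all regulators, with $\delta^*=0$ if there is none.

Thus $\delta^*>0$ means that regulation can be made robust to $C^1$-small perturbations. The upper bound on $\delta^*$ needs no assumption. The design needs two.

**Assumption 1.** We are given $\delta>0$ and a $C^1$ controller $(F_0,K_0)$, with linearization $\dot\eta=A_c\eta+B_cy$, $u=C_c\eta$, with the following property. For
$$\mathbf A=\begin{pmatrix}A&BC_c\\ B_cC&A_c\end{pmatrix},\qquad \mathbf B=\begin{pmatrix}I&0\\0&B_c\end{pmatrix},\qquad \mathbf C=\begin{pmatrix}I&0\\0&C_c\end{pmatrix},$$
the matrix $\mathbf A$ is Hurwitz and $\delta\sup_{\omega\in\mathbb R}|\mathbf C(i\omega I-\mathbf A)^{-1}\mathbf B|<1$.

This assumption concerns stabilization only. Let $\delta_\infty$ be the supremum of the numbers $\delta$ for which it can be met, with $\delta_\infty=0$ if there is none. It is the inverse of the optimal value of a standard $H_\infty$ problem [14]. It is positive exactly when (a) and (b) hold.

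**Assumption 2.** Either (c) holds, or $E_m$ is analytic near the origin and open at the origin.

Openness is Brockett's condition [15] for the model extended with $\dot z=y_r$. We shall see that it is necessary.

### B. Main results

**Proposition 1.** *For every model (1), every regulator has slope $\delta\le\sigma_2$.*

*Proof:* See Section V-A.

In particular, no controller (3) satisfying R1 regulates all the processes that are merely $C^0$-close to the model. The condition on derivatives in [1, Prop. 3] cannot be removed, for any model or any redesign of the form (3).

For the converse we add $r$ integrators, $z\in\mathbb R^{r-1}$ and $s\in\mathbb R$, which move the operating point of the given stabilizer:
$$\begin{aligned}
&(\bar x,\bar u)=Vz+\gamma(s),\qquad \dot\eta=F_0(\eta,y-h(\bar x)),\qquad u=\bar u+K_0(\eta),\\
&\dot z=-k\,U_r^\top y_r,\qquad \dot s=-\ell\, j^\top y_r .
\end{aligned}\tag{4}$$
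The matrices $V$ and $U_r$, the vector $j$ and the $C^1$ curve $\gamma$ are constructed in Section III.

**Proposition 2.** *Let Assumptions 1 and 2 hold with $\delta<\sigma_2$. Let $\mathcal C$ be a compact subset of the domain of attraction of the origin for (1) in closed loop with $(F_0,K_0)$. There are $k,\ell>0$ such that:*

1. *The origin of (1), (4) is asymptotically stable, and its domain of attraction $\mathcal A$ contains $\mathcal C\times\{0\}\times\{0\}$.*
2. *For each compact set $\mathcal K\subset\mathcal A$ and each neighborhood $\mathcal O$ of the origin, there is $\varepsilon>0$ with the following property. For every $P\in\mathcal P(\varepsilon,\delta)$, each solution of (2), (4) starting in $\mathcal K$ converges to an equilibrium in $\mathcal O$ at which $y_r=0$.*

*If the model and $(F_0,K_0)$ are linear and (c) holds, (4) can be chosen linear and such that, for every finite $\varepsilon$ and every $P\in\mathcal P(\varepsilon,\delta)$, every solution converges to an equilibrium at which $y_r=0$.*

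*Proof:* See Section V-B.

The limit may depend on the initial condition and need not be stable. By point 3 below, the single stable attracting equilibrium of [1] has to be given up once $\delta>\sigma_1$.

**Proposition 3.**

1. *Under Assumption 2,*
$$\min\{\sigma_2,\delta_\infty\}\le\delta^*\le\sigma_2 .$$
*In particular $\delta^*=\sigma_2$ if $\sigma_2\le\delta_\infty$.*
2. *Let $E_m$ be analytic near the origin, and let (a) and (b) hold. Then $\delta^*>0$ if and only if*
$$E_m\text{ is open at the origin}\qquad\text{and}\qquad\operatorname{rank}R\ge n+r-1 .$$
3. *Suppose a regulator with slope $\delta$ is such that, for each process in R2, one stable equilibrium attracts all of $\mathcal N$. Then $\delta\le\sigma_1$.*

*Proof:* See Section V-C.

## III. Regulator Design

Throughout this section Assumptions 1 and 2 hold and $\delta<\sigma_2$. When $r=1$, the objects $z$, $V$ and $U_r$ are absent.

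### A. The first $r-1$ integrators: design of $V$ and $U_r$

Let $X=(x,\eta,z)$ and consider the linear system with input $d=(d_x,d_y)\in\mathbb R^{n+p}$:
$$\begin{aligned}
&\dot x=Ax+Bu+d_x,\qquad y=Cx+d_y,\qquad (\bar x,\bar u)=Vz,\\
&\dot\eta=A_c\eta+B_c(y-C\bar x),\qquad u=\bar u+C_c\eta,\qquad \dot z=-kU_r^\top y_r .
\end{aligned}\tag{5}$$

**Lemma 1.** *There are a matrix $V$, a matrix $U_r\in\mathbb R^{r\times(r-1)}$ of rank $r-1$, numbers $c>0$ and $k_0\in(0,1]$, and quadratic forms $W_k$, $0<k\le k_0$, such that, for $X\neq0$,*
$$c\le\frac{W_k(X)}{|x|^2+|\eta|^2+|z|^2/k}\le\frac1c,\qquad
\Big|\frac{\partial W_k}{\partial(x,\eta)}\Big|+k\Big|\frac{\partial W_k}{\partial z}\Big|\le\frac{|X|}c,\tag{6}$$
*and, along (5),*
$$\dot W_k\le-c|X|^2\qquad\text{whenever }|d|\le\delta|w|.\tag{7}$$

*Proof:* The strict bounded real lemma [14] gives $\Pi>0$ and $c_1>0$ such that
$$2\chi^\top\Pi(\mathbf A\chi+\mathbf Bd)\le-c_1|\chi|^2+|d|^2-\delta^2|\mathbf C\chi|^2\qquad\forall(\chi,d).\tag{8}$$

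Consider the vectors $\lambda=(\lambda_x,\lambda_r)\in\mathbb R^{n+r}$ that are orthogonal to a fixed eigenvector of $RR^\top$ for $\sigma_1^2$ and satisfy
$$(A\ \ B)R^\top\lambda=\delta^2\lambda_x .\tag{9}$$
These are $n+1$ linear constraints, so the solutions form a subspace of dimension at least $r-1$. On this subspace $|R^\top\lambda|\ge\sigma_2|\lambda|$. Let $U=\binom{U_x}{U_r}$ have $r-1$ orthonormal columns in it. Define, linearly in $z$,
$$\lambda=Uz,\qquad w^*=\delta^{-2}R^\top\lambda,\qquad d^*=-(\lambda,0)\in\mathbb R^{n+p},$$
$$\chi^*=-\mathbf A^{-1}\mathbf Bd^*,\qquad Vz=w^*-\mathbf C\chi^* .$$

The first $n$ rows of $\mathbf A\chi^*+\mathbf Bd^*=0$ read $(A\ \ B)\mathbf C\chi^*=\lambda_x$. With (9), this gives $A\bar x+B\bar u=0$. Set
$$\tilde\chi=(x-\bar x,\eta)-\chi^*=(x,\eta)-Mz,$$
which defines a constant matrix $M$. Then (5) yields
$$(\dot x,\dot\eta)=\mathbf A\tilde\chi+\mathbf B(d-d^*),\qquad \mathbf C\tilde\chi=w-w^* .$$
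Expanding the squares, we get
$$|d-d^*|^2-\delta^2|w-w^*|^2=\big(|d|^2-\delta^2|w|^2\big)+\big(|\lambda|^2-\delta^{-2}|R^\top\lambda|^2\big)+2\lambda^\top\binom{\dot x}{y_r}.$$
Let $c_2=\sigma_2^2/\delta^2-1>0$. For $|d|\le\delta|w|$, inequality (8) gives
$$2\tilde\chi^\top\Pi\binom{\dot x}{\dot\eta}\le-c_1|\tilde\chi|^2-c_2|z|^2+2z^\top U^\top\binom{\dot x}{y_r}.\tag{10}$$

Suppose $U_rz=0$, and apply (10) with $x=\bar x$, $\eta=0$, $d=0$. Then $\dot x=0$ and $\dot\eta=0$, so $z=0$. Hence $U_r$ has rank $r-1$.

Now let
$$W_k=\tilde\chi^\top\Pi\tilde\chi+\frac1k\,|z-kU_x^\top x|^2 .$$
In the variables $(x,\eta,z/\sqrt k)$, its matrix tends to $\operatorname{diag}(\Pi,I)$ as $k\to0$. This gives the first part of (6), and the second follows by differentiation. Finally,
$$\frac{d}{dt}(z-kU_x^\top x)=-kU^\top\binom{\dot x}{y_r},$$
so the last term of (10) cancels in $\dot W_k$, and
$$\dot W_k\le-c_1|\tilde\chi|^2-c_2|z|^2+2k\,\tilde\chi^\top\Pi MU_r^\top y_r+2k\,x^\top U_xU^\top\binom{\dot x}{y_r}.$$
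The last two terms are $O(k|X|^2)$, uniformly for $|d|\le\delta|w|$. This proves (7) for small $k$. ∎

### B. The last integrator: design of $j$ and $\gamma$

Let $j$ be a unit vector spanning $\ker U_r^\top$. Then $U_r^\top y_r=0$ and $j^\top y_r=0$ imply $y_r=0$.

We choose a $C^1$ curve $\gamma=(\gamma_x,\gamma_u):\mathbb R\to\mathbb R^{n+m}$ with $\gamma(0)=0$ such that, for small $s\ne0$,
$$E_m(\gamma(s))=(0,\mu(s)j)\qquad\text{with}\qquad s\mu(s)>0 .\tag{11}$$

If (c) holds, a local right inverse of $E_m$ gives such a curve, with $\mu(s)=s$.

Otherwise, consider the two sets $\{w:E_m(w)=(0,\pm tj)\text{ for some }t>0\}$. They are semianalytic near the origin, and by openness the origin is in the closure of each. The curve selection lemma [16] gives analytic arcs $\gamma_\pm$, with $\gamma_\pm(0)=0$, which lie in these sets for small positive arguments. Take $\gamma(s)=\gamma_\pm(s^2)$ for small $\pm s\ge0$, and extend it to a $C^1$ curve on $\mathbb R$.

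For the process, the gain of this last loop may vanish or change sign. The next lemma shows that convergence does not depend on that sign. It is an elementary case of the cone arguments in [10].

**Lemma 2.** *Consider a $C^1$ system $\dot X=G(X,s)$, $\dot s=\ell\,G'(X,s)$, with $s$ scalar, and fix an inner product for $X$. Suppose that on a set $\mathcal B$ we have $\langle v,\partial_XG\,v\rangle\le-\alpha|v|^2$ for all $v$, and that $\partial_sG$, $\partial_XG'$ and $\partial_sG'$ have norms at most $L$, where $\alpha,L>0$. There is $\ell_0>0$, depending only on $\alpha$ and $L$, such that for $0<\ell\le\ell_0$ every bounded solution remaining in $\mathcal B$ converges to an equilibrium.*

*Proof:* Let $v=\dot X$ and $\beta=2L/\alpha$. Differentiating the equations gives
$$\frac d{dt}|v|^2\le-2\alpha|v|^2+2L|v||\dot s|\le-\frac{3\alpha}2|v|^2+\frac\alpha2\beta^2\dot s^2 .\tag{12}$$
For $\ell$ small, it also gives
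$$\Big|\frac d{dt}\beta^2\dot s^2\Big|\le2\beta^2\ell L|\dot s|\,(|v|+|\dot s|)\le\frac\alpha2\big(|v|^2+\beta^2\dot s^2\big).$$
Hence $\Theta=|v|^2-\beta^2\dot s^2$ satisfies $\dot\Theta\le-\alpha\Theta$.

If $\Theta\ge0$ for all times, (12) shows that $v$ decays exponentially, and so does $\dot s$. Otherwise $\Theta<0$ from some time on. Then $\dot s$ has a constant sign, so it is integrable because $s$ is bounded. Since $|v|\le\beta|\dot s|$, $v$ is integrable too.

In both cases the solution has finite length. It therefore converges, and its limit is an equilibrium. ∎

## IV. Construction of an Adverse Process

### A. What constant offsets impose

**Lemma 3.** *Let (3) be a regulator with slope $\delta$, with $\varepsilon$ and $\mathcal N$ as in R2.*

1. *For $(\eta,y)$ near the origin, $F(\eta,y)=0$ implies $y_r=0$.*
2. *If $P\in\mathcal P(\varepsilon/2,\delta)$, $P(0)=0$ and the origin is asymptotically stable for $\varphi_P$, then $E$ is open at the origin.*

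*Proof:* For point 1, let $w_0=(0,K(\eta))$. For small $(\eta,y)$, the process $P_m-P_m(w_0)+(0,y)$ belongs to $\mathcal P(\varepsilon,0)$. If $F(\eta,y)=0$, then $(0,\eta)\in\mathcal N$ is an equilibrium of its closed loop, with output $y$. So $y_r=0$ by R2.

For point 2, an asymptotically stable equilibrium has index $(-1)^N$ [11, Thm. 52.1]. Hence, given a small ball $\mathbb B_\rho\subset\mathcal N$, the field $\varphi_{P-(e,0)}$ has a zero in it for every small enough constant $e\in\mathbb R^{n+r}$. At this zero, R2 gives $E(x,K(\eta))=e$. ∎

### B. Twisting the model

Let $\delta>\sigma_2$ and choose $\nu\in(0,1)$ with
$$(1+\nu)(1+\pi\nu)(\sigma_2+\nu)<\delta .\tag{13}$$
Take orthonormal eigenvectors of $RR^\top$ for $\sigma_1^2$ and $\sigma_2^2$. Let $\Lambda$ be the orthogonal projection onto the plane they span, so that $|\Lambda R|=\sigma_2$. Identify this plane with $\mathbb C$ and set, for $\theta\in[0,1]$,
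$$a(\theta)=\frac{1-\nu}2+\frac{1+\nu}2e^{2\pi i\theta},\qquad Q(\theta)=I+(a(\theta)-1)\Lambda .$$
The loop $a$ starts and ends at $1$ and winds once around $0$. It satisfies $|a|\ge\nu$, $|a-1|\le1+\nu$ and $|a'|=\pi(1+\nu)$.

**Lemma 4.** *For each controller (3) and each $\varepsilon'>0$, there is a continuous family of processes $P_\theta\in\mathcal P(\varepsilon',\delta)$, $\theta\in[0,1]$, with $P_0=P_m$ and $\zeta_e=h_e$, such that:*

T1) *$E_\theta=Q(\theta)E_m$ on a neighborhood of the origin that does not depend on $\theta$;*

T2) *$E_\theta(w)=0$ implies $P_\theta(w)=P_m(w)$;*

T3) *every solution of $\varphi_{P_1}$ on $[0,\infty)$ along which $y_r\equiv0$ is a solution of $\varphi_m$.*

*Proof:* Take $\rho>0$ so small that $|\Lambda DE_m|\le\sigma_2+\nu$ on $\mathbb B_\rho$ and $2(\sigma_2+\nu)\rho<\varepsilon'$.

There are $\rho'\in(0,\rho)$ and a smooth function $b:[0,\infty)\to[0,1]$ with $b=1$ on $[0,\rho']$, $b=0$ on $[\rho,\infty)$ and $|tb'(t)|\le\nu$. A slowly varying function of $\log t$ will do. Let $\kappa_0\ge0$ be smooth and positive exactly on $(\rho',\rho)$, and put
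$$\kappa(w)=\kappa_0(|w|)\,|E_m(w)|^2,\qquad\Omega=\{w:\kappa(w)>0\}.$$
Let $\iota\in\mathbb R^{n+r}$ be the basis vector of the first component of $y_r$. For a polynomial $q$ in $w$ of degree at most $N$, define
$$E_\theta(w)=Q\big(\theta b(|w|)\big)E_m(w)+\theta\,\kappa(w)q(w)\,\iota .\tag{14}$$
Property T1 holds on $\mathbb B_{\rho'}$.

When $q=0$, we have $E_\theta-E_m=(a(\theta b)-1)\Lambda E_m$, which is supported in $\mathbb B_\rho$. There $|\Lambda E_m(w)|\le(\sigma_2+\nu)|w|$. So the supremum of this difference is smaller than $\varepsilon'$, and its derivative is bounded by the left-hand side of (13).

Since $\kappa$ has compact support, for all $q$ with small enough coefficients we have $P_\theta\in\mathcal P(\varepsilon',\delta)$ and $|E_\theta|\ge\frac\nu2|E_m|$. The latter gives T2.

We now show that almost every such $q$ gives T3. Outside $\Omega$ we have $P_1=P_m$. It is therefore enough to exclude solutions with $y_r\equiv0$ along which $w$ meets $\Omega$.

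A solution with $y_r\equiv0$ solves
$$\dot x=\xi_1(x,K(\eta)),\qquad\dot\eta=F\big(\eta,(0,h_e(x))\big).\tag{15}$$
This system is locally Lipschitz and *does not depend on $q$*. Write $w(t,\mathcal X)$ for the value of $(x,K(\eta))$ along its solution from $\mathcal X$.

Suppose a solution with $y_r\equiv0$ has $w\in\Omega$ on a nontrivial time interval. Then $w$ is not constant on it, since otherwise $\dot x=0$ and $y_r=0$, whereas $E_1\ne0$ on $\Omega$. So there are rational times $t_0,\dots,t_N$ at which the points $w_i=w(t_i,\mathcal X)$ are distinct and belong to $\Omega$. At these points $y_r=0$ gives
$$q(w_i)=-\frac{\iota^\top Q(b(|w_i|))E_m(w_i)}{\kappa(w_i)},\qquad i=0,\dots,N.\tag{16}$$

Fix the times. The set of $\mathcal X\in\mathbb R^N$ for which the $w_i$ are defined, distinct and in $\Omega$ is open. On this set, (16) consists of $N+1$ linear equations for the $D$ coefficients of $q$. They are independent, by polynomial interpolation, and locally Lipschitz in $\mathcal X$.

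By Cramer's rule, locally in $\mathcal X$, their solutions $q$ are the values of a locally Lipschitz function of $\mathcal X$ and of $D-N-1$ free coefficients. This is a function of $D-1$ variables, so its image has measure zero in $\mathbb R^D$. Countably many neighborhoods and tuples of times cover all cases. Any small $q$ outside the resulting null set gives T3. ∎

### C. Two homotopy lemmas

A *loop* on a set $S$ is a continuous family of nowhere vanishing maps from $S$ to a Euclidean space, indexed by $\theta\in[0,1]$ and equal at both ends. Homotopies, denoted $\simeq$, are through loops. A single map is regarded as a constant loop.

We use the following classical fact [17].

**Fact.** *Let $N'\ge3$, and let $\mathrm{Rot}_\theta$ rotate a fixed plane of $\mathbb R^{N'}$ by the angle $2\pi\theta$. On the unit sphere, the loop $\mathrm{Rot}_\theta$ is not homotopic to the identity.*

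Indeed, the Hopf construction sends the identity to zero. It sends $\mathrm{Rot}_\theta$ to the iterated suspension of the Hopf map, which generates $\pi_{N'+1}(S^{N'})=\mathbb Z/2$.

The first lemma adapts the homotopy of [11], [12]. It asks for stability only at $\theta=0$ and $\theta=1$.

**Lemma 5.** *Let $\varphi_\theta$, $\theta\in[0,1]$, be a continuous family of locally Lipschitz vector fields on $\mathbb R^N$. Suppose there are $\rho_1,T>0$ such that:*

i) *$\varphi_\theta(\mathcal X)\ne0$ for all $\theta$ and $0<|\mathcal X|\le\rho_1$;*

ii) *for all $\theta$, solutions starting on $\mathbb S_{\rho_1}$ are defined on $[0,\infty)$, never return to their initial point, and are interior to $\mathbb B_{\rho_1}$ for $t\ge T$;*

iii) *$\varphi_0=\varphi_1$ near the origin, and for both fields the origin is asymptotically stable and attracts $\mathbb B_{\rho_1}$.*

*Then $\varphi_\theta\simeq-\mathrm{id}$ on $\mathbb S_{\rho_0}$ for all small $\rho_0>0$.*

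*Proof:* Let $\Phi^t_\theta$ be the flows. Take $\rho_0<\rho_1$ so small that the solutions of $\varphi_0$ from $\mathbb B_{\rho_0}$ stay where $\varphi_0=\varphi_1$.

Let $(\theta,\rho)$ run along the polygonal path
$$(0,\rho_0)\to(0,\rho_1)\to(1,\rho_1)\to(1,\rho_0).$$
The maps $v\mapsto\varphi_\theta(\rho v)$ form a loop on the unit sphere. By i), it is homotopic to the loop $v\mapsto\varphi_\theta(\rho_0v)$, $\theta\in[0,1]$.

Write $\mathcal X=\rho v$. By ii) and iii), at every point of the path we have $\Phi_\theta^t(\mathcal X)\ne\mathcal X$ for $t>0$. After increasing $T$ we also have $|\Phi^T_\theta(\mathcal X)|<|\mathcal X|$, because the attraction in iii) is uniform on $\mathbb B_{\rho_1}$.

Deform $\varphi_\theta(\mathcal X)$ successively through
$$\frac{\Phi_\theta^t(\mathcal X)-\mathcal X}{t}\quad(t\text{ from }0\text{ to }T),\qquad\frac{\tau\,\Phi_\theta^T(\mathcal X)-\mathcal X}{T}\quad(\tau\text{ from }1\text{ to }0).$$
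These maps never vanish, and they agree at the two ends of the path. The last one is a positive multiple of $-v$. ∎

The second lemma says that integral action transmits the twist to the closed loop.

**Lemma 6.** *Let $\mathbb B\subset\mathbb R^N$ and $\mathbb B'\subset\mathbb R^{n+r}$ be closed balls centered at the origin. Let $\Gamma:\mathbb B\times\mathbb B'\to\mathbb R^N$ and $\hat E:\mathbb B\to\mathbb R^{n+r}$ be continuous, with $Q(\theta)\hat E(\mathbb B)\subset\mathbb B'$ for all $\theta$. Suppose that*
$$\Gamma(\mathcal X,e)=0\ \Rightarrow\ e=0,\qquad\big(\Gamma(\mathcal X,0),\hat E(\mathcal X)\big)=0\ \Rightarrow\ \mathcal X=0.\tag{17}$$
*Then $\psi_\theta(\mathcal X)=\Gamma(\mathcal X,Q(\theta)\hat E(\mathcal X))$ is a loop on $\partial\mathbb B$ that is not homotopic to $-\mathrm{id}$.*

*Proof:* By (17), $\psi_\theta(\mathcal X)=0$ implies $\hat E(\mathcal X)=0$ and $\mathcal X=0$. So $\psi_\theta$ is a loop on $\partial\mathbb B$.

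We work on $\Sigma=\partial(\mathbb B\times\mathbb B')$, a topological sphere in $\mathbb R^{N'}$ with $N'=N+n+r\ge3$. With $Q=Q(\theta)$, $\hat E=\hat E(\mathcal X)$ and $\tau$ going from $0$ to $1$, consider in turn
$$\big(\psi_\theta(\mathcal X),\ e-\tau Q\hat E\big),$$
$$\big(\Gamma(\mathcal X,(1-\tau)Q\hat E+\tau e),\ e-Q\hat E\big),$$
$$\big(\Gamma(\mathcal X,e),\ (1-\tau)e-Q\hat E\big).$$
A zero of either of the first two maps has $\psi_\theta(\mathcal X)=0$, hence $\mathcal X=0$, $\hat E=0$ and $e=0$. By (17), a zero of the third has $e=0$, then $\hat E=0$, then $\mathcal X=0$. So none of them vanishes on $\Sigma$, and
$$(\psi_\theta(\mathcal X),e)\simeq\mathbf Q_\theta H,\qquad\text{where }\ \mathbf Q_\theta=\operatorname{diag}(I_N,Q(\theta)),\quad H=(\Gamma,-\hat E).$$

Suppose $\psi_\theta\simeq-\mathrm{id}$ on $\partial\mathbb B$. By Tietze's theorem, this homotopy extends to a continuous deformation from $\psi_\theta$ to $-\mathrm{id}$ on $\mathbb B$, periodic in $\theta$ and possibly with interior zeros. On $\Sigma$, either $\mathcal X\in\partial\mathbb B$ or $e\neq0$. Hence $(\psi_\theta(\mathcal X),e)\simeq H_0$ on $\Sigma$, where $H_0(\mathcal X,e)=(-\mathcal X,e)$.

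Thus $\mathbf Q_\theta H\simeq H_0$. Restricting to $\theta=0$ gives $H\simeq H_0$, and therefore $\mathbf Q_\theta H_0\simeq H_0$. Since $H_0$ is a homeomorphism of $\Sigma$, we get $\mathbf Q_\theta\simeq\mathrm{id}$ on $\Sigma$, hence on the unit sphere by radial projection.

But $a$ winds once around $0$, so $\mathbf Q_\theta\simeq\mathrm{Rot}_\theta$. This contradicts the Fact. ∎

## V. Proofs of Propositions

We use total stability in the following standard form. Let the origin be asymptotically stable for $\varphi_m$, with domain of attraction $\mathcal A$. By [18], there is a smooth strict Lyapunov function $\mathcal L$ that is proper on $\mathcal A$. By compactness, for $0<v_1<v_2$ there are $\varepsilon',\vartheta>0$ such that
$$\sup|P-P_m|\le\varepsilon'\quad\Rightarrow\quad\frac{\partial\mathcal L}{\partial\mathcal X}\varphi_P\le-\vartheta\quad\text{on }\{v_1\le\mathcal L\le v_2\}.\tag{18}$$
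Solutions starting in $\{\mathcal L\le v_2\}$ then stay in this set, and they lie in $\{\mathcal L\le v_1\}$ for $t\ge(v_2-v_1)/\vartheta$.

### A. Proof of Proposition 1

Suppose (3) is a regulator with slope $\delta>\sigma_2$.

Choose $\rho_1>0$ with $\mathbb B_{\rho_1}\subset\mathcal N\cap\mathcal A$, so small that $(\eta,h(x))$ is interior to the neighborhood in point 1 of Lemma 3 for all $\mathcal X\in\mathbb B_{\rho_1}$. Choose $v_1$ and $v_2$ such that $\{\mathcal L\le v_1\}$ is interior to $\mathbb B_{\rho_1}$ and $\mathbb B_{\rho_1}\subset\{\mathcal L\le v_2\}$.

Take $\varepsilon'\le\varepsilon$ so small that (18) holds, and that point 1 of Lemma 3 applies to $(\eta,y)$ whenever $\mathcal X\in\mathbb B_{\rho_1}$ and $|y-h(x)|\le\varepsilon'$. Let $P_\theta$ be given by Lemma 4, and let $\varphi_\theta=\varphi_{P_\theta}$. We check the hypotheses of Lemma 5.

*Hypothesis i).* Let $\varphi_\theta(\mathcal X)=0$ with $\mathcal X\in\mathbb B_{\rho_1}$. Lemma 3 gives $y_r=0$, so $E_\theta(w)=0$. By T2, $\varphi_m(\mathcal X)=0$. Since $\mathcal X\in\mathcal A$, we get $\mathcal X=0$.

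*Hypothesis ii).* This follows from (18).

*Hypothesis iii).* By T1 and $Q(1)=I$, we have $\varphi_1=\varphi_m=\varphi_0$ near the origin. So the origin is asymptotically stable for $\varphi_1$.

A solution of $\varphi_1$ from $\mathbb B_{\rho_1}$ remains in the compact set $\{\mathcal L\le v_2\}\subset\mathcal A$. By R2, $y_r$ vanishes on its $\omega$-limit set, which is nonempty, compact and invariant. By T3, the solutions in this set are solutions of $\varphi_m$, so they tend to the origin. The $\omega$-limit set therefore contains the origin. As the origin is asymptotically stable, the solution converges to it.

Lemma 5 now gives $\varphi_\theta\simeq-\mathrm{id}$ on all small spheres.

On the other hand, for $e=(e_x,e_r)\in\mathbb R^{n+r}$ let
$$\Gamma(\mathcal X,e)=\Big(e_x,\ F\big(\eta,(e_r,h_e(x))\big)\Big),\qquad\hat E(\mathcal X)=E_m(x,K(\eta)).$$
By T1, $\varphi_\theta(\mathcal X)=\Gamma(\mathcal X,Q(\theta)\hat E(\mathcal X))$ near the origin. Near the origin, the first implication in (17) follows from point 1 of Lemma 3. The second holds because its premise gives $\varphi_m(\mathcal X)=0$.

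Choosing first $\mathbb B'$ and then $\mathbb B$ small, Lemma 6 gives $\varphi_\theta\not\simeq-\mathrm{id}$ on $\partial\mathbb B$. This is a contradiction. ∎

### B. Proof of Proposition 2

Write (2), (4) as
$$\dot X=G_P(X,s),\qquad\dot s=-\ell\,j^\top\zeta_r(x,u),\qquad X=(x,\eta,z).$$
The function $G_P$ depends on $k$ but not on $\ell$.

*Contraction for frozen $s$.* Let $\Delta=DP(w)-DP_m(w)$, so that $|\Delta|\le\delta$. Compare $\partial_XG_P$ with the matrix of the linear system (5) closed by $d=\Delta w$.

As $(X,s,\varepsilon)\to0$, their difference is $o(1)$ in the rows of $(x,\eta)$ and $k\,o(1)$ in the rows of $z$. This is uniform in $k\le k_0$ and $P\in\mathcal P(\varepsilon,\delta)$. By (6) and (7), there are $\rho,\varepsilon_0>0$, independent of $k$, such that
$$\frac{\partial W_k}{\partial X}(v)\,\partial_XG_P(X,s)\,v\le-\frac c2|v|^2\qquad\forall v\tag{19}$$
on $\mathcal B=\{|X|\le\rho,\ |s|\le\rho\}$, for all $P\in\mathcal P(\varepsilon_0,\delta)$.

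*Stability for the model.* Let $X^*(s)=(\gamma_x(s),0,0)$. Choose $\rho_1\in(0,\rho]$ such that, for $0<|s|\le\rho_1$, (11) holds and $|X^*(s)|\le\rho/2$. Then $G_{P_m}(X^*(s),s)=0$ for $|s|\le\rho_1$.

Let $\tilde X=X-X^*(s)$ and $\mathcal D=\{|\tilde X|\le\rho/2,\ |s|\le\rho_1\}$. On $\mathcal D$, integrating (19) along a segment and using (11) gives
$$\frac{\partial W_k}{\partial X}(\tilde X)\,G_{P_m}(X,s)\le-\frac c2|\tilde X|^2,\qquad\dot s=-\ell\big(\mu(s)+O(|\tilde X|)\big).$$
Since $X^*$ has no $z$-component, (6) gives $\frac{\partial W_k}{\partial X}(\tilde X)\frac{dX^*}{ds}=O(|\tilde X|)$, uniformly in $k$. Therefore the positive definite function
$$\mathcal W=W_k(\tilde X)+\int_0^s\mu(t)\,dt$$
satisfies, on $\mathcal D$,
$$\dot{\mathcal W}\le-\frac c2|\tilde X|^2-\ell\mu(s)^2+\ell\,O\big(|\tilde X|^2+|\tilde X||\mu(s)|\big)\le-\frac c4|\tilde X|^2-\frac\ell2\mu(s)^2$$
for all $\ell$ below a bound independent of $k$. So the origin is asymptotically stable.

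By (6), $\mathcal W\ge c_3$ on $\partial\mathcal D$, with $c_3>0$ independent of $k$ and $\ell$. Hence $\mathcal A$ contains $\mathcal D\cap\{\mathcal W<c_3\}$.

*Domain of attraction.* For $k=\ell=0$ and $z=0$, $s=0$, the controller (4) reduces to $(F_0,K_0)$. Given $\rho_2>0$, there is then a time $T$ at which $|(x,\eta)|<\rho_2$ for all initial conditions in $\mathcal C$.

By continuous dependence, this remains true for $0<\ell\le k$ with $k$ small, starting from $\mathcal C\times\{0\}\times\{0\}$. Moreover $z(T)$ and $s(T)$ are $O(k)$, so $|z(T)|^2/k=O(k)$. By (6),
$$\mathcal W(T)\le\rho_2^2/c+O(k).$$
Choosing first $\rho_2$ and then $k$ small puts the state at time $T$ in $\mathcal D\cap\{\mathcal W<c_3\}$. This proves point 1 for this $k$ and all small $\ell$.

*Convergence for the process.* Fix this $k$ and use the inner product of $W_k$. By (19), the hypotheses of Lemma 2 hold on $\mathcal B$, with $\alpha$ and $L$ independent of $\ell$ and of $P\in\mathcal P(\varepsilon_0,\delta)$. Fix $\ell\le\ell_0$ satisfying also the previous restrictions.

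Given $\mathcal K$ and $\mathcal O$, apply (18) to the loop (1), (4), with $\mathcal K\subset\{\mathcal L\le v_2\}$ and $\{\mathcal L\le v_1\}\subset\mathcal B\cap\mathcal O$. For $\varepsilon\le\min\{\varepsilon',\varepsilon_0\}$, each solution from $\mathcal K$ eventually remains in $\{\mathcal L\le v_1\}$. By Lemma 2 it converges to an equilibrium in this set. There $\dot z=0$ and $\dot s=0$, so $y_r=0$. This proves point 2.

*Linear case.* Take $\gamma$ linear. Then (19) and the bounds required by Lemma 2 hold on the whole space, with constants independent of $\varepsilon$. The nominal loop is linear and asymptotically stable, and $P-P_m$ enters it as a bounded input. So every solution is bounded, and Lemma 2 applies. ∎

### C. Proof of Proposition 3

Point 1 follows from Propositions 1 and 2.

For point 2, note that $\sigma_2>0$ is equivalent to $\operatorname{rank}R\ge n+r-1$. If $\delta^*>0$, Proposition 1 gives $\sigma_2>0$, and point 2 of Lemma 3 with $P=P_m$ gives openness. Conversely, openness gives Assumption 2, and (a) and (b) give $\delta_\infty>0$. With $\sigma_2>0$, point 1 then gives $\delta^*>0$.

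For point 3, suppose $\delta>\sigma_1$. Let $\lambda$ be a unit vector with $|R^\top\lambda|=\sigma_1$. With $b$ as in the proof of Lemma 4, define a process by $\zeta_e=h_e$ and
$$E(w)=\big(I-b(|w|)\lambda\lambda^\top\big)E_m(w).$$
For small $\rho$, the derivative of $E-E_m$ is bounded by $(1+\nu)(\sigma_1+\nu)$. So for small $\nu$ and $\rho$ this process is in $\mathcal P(\varepsilon/2,\delta)$.

The origin is an equilibrium of its closed loop. It must therefore be the stable equilibrium that attracts $\mathcal N$. By Lemma 3, $E$ is open at the origin. But $\lambda^\top E$ vanishes identically near the origin, a contradiction. ∎

## VI. Illustration via Two Decoupled Channels

Consider
$$\dot x_i=-x_i+u_i,\qquad y_i=a_ix_i+x_i^3,\qquad i=1,2,$$
with $y_r=y$ and $0\le a_1\le a_2$. The map $E_m$ is an analytic homeomorphism, so Assumption 2 holds. The feedback $u=0$ shows that $\delta_\infty\ge1$.

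Up to permutations, $R$ is the direct sum of the blocks $\begin{pmatrix}-1&1\\a_i&0\end{pmatrix}$. Hence $\sigma_i=\sigma(a_i)$ for $i=1,2$, where
$$\sigma(a)=\Big(\tfrac12\big(2+a^2-\sqrt{4+a^4}\big)\Big)^{1/2}<1 .$$
Proposition 3 gives the exact margin
$$\delta^*=\sigma(a_2).$$
It does not depend on the gain $a_1$ of the weaker channel.

For $a_1=0$ and $a_2=1$, condition (c) fails and the results of [1] do not apply. Nevertheless $\delta^*=(\sqrt5-1)/2$.

For $a_1=a_2=0$, each channel taken alone has $\sigma_2=\sqrt2$ and $\delta_\infty\geq1$, so its own margin is at least $1$. The two channels together have margin $0$. For every controller (3) that asymptotically stabilizes the pair, some arbitrarily $C^1$-small perturbation prevents regulation.

## VII. Conclusions

For controllers (3) that asymptotically stabilize the model, the error on derivatives compatible with exact regulation is at most $\sigma_2$. Under Assumption 2, adding $r$ integrators on two time scales to a stabilizer achieves every slope below $\min\{\sigma_2,\delta_\infty\}$. For analytic models satisfying (a) and (b), this gives a necessary and sufficient condition for $C^1$-robust regulation that is strictly weaker than non-resonance.

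We have not determined $\delta^*$ when $\delta_\infty<\sigma_2$. Proposition 1 does not cover time-varying, hybrid or non-Lipschitz controllers, direct feedthrough, or adaptive schemes whose nominal equilibrium is not asymptotically stable.

## References

[1] D. Astolfi and L. Praly, "Integral action in output feedback for multi-input multi-output nonlinear systems," arXiv:1508.00476, 2015.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] M. Morari, "Robust stability of systems with integral control," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[4] R. J. Lovelett, Y. M. Psarellis, I. G. Kevrekidis and M. Morari, "A note on the control of processes exhibiting input multiplicity," arXiv:2210.01965, 2022.

[5] C. A. Desoer and C.-A. Lin, "Tracking and disturbance rejection of MIMO nonlinear systems with PI controller," *IEEE Trans. Automat. Control*, vol. 30, 1985.

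[6] J. W. Simpson-Porco, "Analysis and synthesis of low-gain integral controllers for nonlinear systems," arXiv:2003.01348, 2020.

[7] J. S. A. Hepburn and W. M. Wonham, "Structurally stable nonlinear regulation with step inputs," *Math. Systems Theory*, vol. 17, 1984.

[8] M. Bin, D. Astolfi and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794, 2020.

[9] F. Mazenc and L. Praly, "Adding integrations, saturated controls, and stabilization for feedforward systems," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[10] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[11] M. A. Krasnosel'skiĭ and P. P. Zabreĭko, *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[12] M. D. Kvalheim, "Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions," arXiv:2503.10828, 2025.

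[13] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[14] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[15] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[16] S. Łojasiewicz, *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

[17] G. W. Whitehead, "On the homotopy groups of spheres and rotation groups," *Ann. of Math.*, vol. 43, 1942.

[18] J. Kurzweil, "On the inversion of Lyapunov's second theorem on stability of motion," *Czechoslovak Math. J.*, vol. 6, 1956.
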